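# When Is the Transposition Solution Mild? Optimal Control of McKean–Vlasov SPDEs in a General Filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a general filtration, the first-order adjoint equation of a controlled McKean–Vlasov SPDE is solved by transposition. Its solution fails to be mild by a martingale $N$ orthogonal to the driving noise. We ask whether this defect can occur at an optimal control. The coefficients are deterministic, bounded and continuous in the control, with bounded Lipschitz first derivatives. For every control we bound $N$, weighted by a Malliavin-type covariance, in weak $L^1$ by the square root of the optimality gap. The exponent is sharp. It follows that $N=0$ at an optimum if the ranges of the diffusion coefficient, taken over all control values, span a dense subspace. Suppose instead that the diffusion depends only on the control, the drift depends on the state only through its law, and there are at least two control values. Then $N$ vanishes at every optimum, for all such data, exactly when the system is approximately controllable through the noise in arbitrarily short time.

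**2010 Mathematics Subject Classification.** 93E20, 60H15, 60G44

**Key Words:** Transposition solution, McKean–Vlasov equation, General filtration, Orthogonal martingale, Approximate controllability

## 1 Introduction

Let $A$ generate a $C_0$-semigroup $S$ on a real separable Hilbert space $H$. We study the controlled equation

$$
dX=\big(AX+a(t,X,\mathcal L(X),u)\big)dt+b(t,X,\mathcal L(X),u)\,dW,\qquad X(0)=\xi\in L^2_{\mathcal F_0}(\Omega;H),
\tag{1.1}
$$

with the cost

$$
\mathcal J(u)=\mathbb E\Big[\int_0^Tf(t,X(t),\mathcal L(X(t)),u(t))\,dt+h(X(T),\mathcal L(X(T)))\Big].
\tag{1.2}
$$

The basis $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions, and $\mathcal F=\mathcal F_T$. The process $W$ is a cylindrical $\mathbb F$-Wiener process on a separable Hilbert space $\tilde H\ne\{0\}$. It need not generate $\mathbb F$. The set $\mathcal U$ consists of the progressively measurable controls with values in a separable metric space $U$.

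**Problem (S).** Find $\bar u\in\mathcal U$ with $\mathcal J(\bar u)=\mathcal J_*:=\inf_{\mathcal U}\mathcal J$.

Peng's maximum principle [16] was extended to McKean–Vlasov equations in [2]; see also [18]. For McKean–Vlasov SPDEs, convex control sets are treated in [17]. Chen and Stannat [5] treat Problem (S) with nonconvex $U$ and general $\mathbb F$. Since martingale representation is unavailable, they solve the first-order adjoint equation by the transposition method of Lü and Zhang [14].

The resulting pair $(p,q)$ need not be a mild solution. As for other backward equations in a general filtration [1, 10], the missing term is a martingale $N$ orthogonal to $W$. We call it the *defect*, and we ask:

> *Can the defect be nonzero at an optimal control?*

For random coefficients it can, because the terminal cost may contain randomness unrelated to $W$. In [5] and here the coefficients are deterministic, so after time zero such randomness enters only through the control. An optimal control may well use it, for instance to split a population between several actions.

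The closest earlier results concern the value function. If it is smooth, then $-p$ is its gradient along the optimal state, and Itô's formula gives $N=0$. See [20, Chapter 5], and [7] for this relation in the mean-field case. For finite-dimensional stationary problems, Federico, Ferrari and Rosestolato [12] prove that semiconvex value functions are differentiable along the range of the diffusion. Differentiability along optimal trajectories is also a classical theme of deterministic control [4]. The idea that an optimal state avoids kinks of the value function underlies our argument too. However, one derivative does not permit Itô's formula, and smoothness cannot be expected for (1.1), whose noise may be very degenerate. To our knowledge, no earlier result restricts $N$ without such smoothness.

There are three difficulties. First, $N$ drops out of every duality relation on the given basis, so the usual spike and convex expansions do not detect it. We instead add a small noise of size $\theta$, at a cost of order $\theta^2$. We then change the probability measure so that the controller's later random choices become correlated with this noise. If $N$ moves in a direction that the noise has reached, the gain is of order $\theta$.

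Second, $N$ may have jumps or a singular bracket, and the change of measure must preserve the law of the reference state. We obtain it from the Hahn–Banach theorem, as in the theorem of Jacod and Yor [13] on extremal martingale measures, and make its variable part odd in the added noise.

Third, the perturbed system is not admissible for Problem (S). We show that its cost is nevertheless at least $\mathcal J_*$. Such comparisons between formulations are known in finite dimensions [9, 11], and law invariance of the value is known in Hilbert spaces [6]. We prove the version that we need.

In summary, Theorem 2.1 bounds the defect of an arbitrary control by its optimality gap. Theorem 2.2 deduces a necessary condition for optimality, and Theorem 2.3 shows that it is sharp for state-independent noise. The condition is not implied by the maximum principle, and its analogue for the second-order adjoint is false.

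Section 2 gives the assumptions and results. Section 3 constructs the variation, and Section 4 constructs the defect. Section 5 proves the theorems, and Section 6 contains examples.

## 2 Mathematical setting and main results

Put $\mathcal L_2^0=\mathcal L_2(\tilde H;H)$ and $M_S=\sup_{t\le T}\|S(t)\|$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $\|x\|_{*,r}=\|\sup_t|x(t)|\|_r$. The space $L^r_{\mathbb F}(E)$ consists of the progressively measurable elements of $L^r((0,T)\times\Omega;E)$. Constants $\mathcal C$ and $O(\cdot)$ depend only on $T$, $M_S$ and the bounds in Assumption (H) below.

We use three standard facts.

For $r>2$ and $1/r<\gamma<1/2$, the factorization method [8] gives a continuous version of the stochastic convolution, with

$$
\Big\|\int_0^\cdot S(\cdot-s)\beta\,dW\Big\|_{*,r}\le C_{r,\gamma,T}\,M_S\Big(\int_0^Ts^{-2\gamma}\|S(s)\|^2ds\Big)^{1/2}\|\beta\|_{L^r_{\mathbb F}(\mathcal L_2^0)}.
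\tag{2.1}
$$

Let $N$ be a square-integrable càdlàg $H$-valued martingale with $N(0)=0$. Its tensor quadratic variation is $\int R\,d[N]$, where $R\ge0$ has trace one [15]. For continuous adapted integrands $\Psi$ and $x$, respectively operator-valued and $H$-valued,

$$
\Big[\int\Psi\,dN\Big]_T=\int_0^T\operatorname{tr}(\Psi R\Psi^*)\,d[N],\qquad
\Big\|\int_0^\cdot\langle x,dN\rangle\Big\|_{*,1}\le\mathcal C\|x\|_{*,2}\|N(T)\|_2 .
\tag{2.2}
$$

The second assertion follows from Davis' inequality.

Finally, every real càdlàg martingale $M$ with $M(0)=0$ satisfies

$$
\lambda\,\mathbb P\big([M]_T^{1/2}>\lambda\big)\le3\,\mathbb E|M(T)|,\qquad\lambda>0 .
\tag{2.3}
$$

This is Burkholder's inequality [3]. It passes to continuous time because sums of squared increments converge in probability to $[M]_T$.

### 2.1 Lions Derivative and Assumptions

A map $\varphi:\mathcal P_2(H)\to E$ has Lions derivative $\varphi_\mu(\mu)(x')\in\mathcal L(H;E)$ if its lift $Z\mapsto\varphi(\mathcal L(Z))$, on an atomless space, has Fréchet derivative $Y\mapsto\mathbb E[\varphi_\mu(\mathcal L(Z))(Z)Y]$. See [17, 19].

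**(H)** The coefficients $a,b,f,h$ are deterministic and take values in $H,\mathcal L_2^0,\mathbb R,\mathbb R$. Each coefficient $\varphi$ is Borel, bounded and continuous in $u$. The derivatives $\varphi_x$ and $\varphi_\mu$ exist and are Borel when applied to a fixed vector. They are bounded and Lipschitz in $(x,\mu,x')$, uniformly in $(t,u)$.

Compared with Assumption (A) of [5], we require no second derivatives, but we add continuity in $u$. Under (H) the coefficients are Lipschitz in $(x,\mu)$, so (1.1) has a unique mild solution. Integration along a segment gives

$$
\big|\varphi(t,x+z,\mathcal L(Z+Y),u)-\varphi-\varphi_xz-\mathbb E[\varphi_\mu(Z)Y]\big|\le\mathcal C\big(|z|^2+\mathbb E|Y|^2\big),
\tag{2.4}
$$

where $\varphi,\varphi_x,\varphi_\mu$ are evaluated at $(t,x,\mathcal L(Z),u)$.

### 2.2 Mathematical Setting

Fix $\bar u\in\mathcal U$, **not necessarily optimal**, with state $\overline X$ and laws $\bar\mu_t=\mathcal L(\overline X(t))$. We write $\varphi_x(t)$ and $\varphi_\mu(t)(x')$ for the derivatives at $(t,\overline X(t),\bar\mu_t,\bar u(t))$. A tilde marks an independent copy. For $v\in\mathcal U$ put

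$$
b^v(t)=b(t,\overline X(t),\bar\mu_t,v(t)).
$$

The space of available noise directions is

$$
V(t)=\overline{\operatorname{span}}\{b(t,\overline X(t),\bar\mu_t,u)k:\ u\in U,\ k\in\tilde H\}.
$$

For $\alpha\in L^4_{\mathbb F}(H)$, let $x^\alpha$ solve the linearized equation

$$
dx=(Ax+a_xx+\alpha)dt+b_xx\,dW,\qquad x(0)=0.
\tag{2.5}
$$

Let $B$ be a cylindrical Wiener process on $\tilde H$, defined on its canonical space $(\Omega',\mathbb P')$. On $\Omega\times\Omega'$ put $\widehat{\mathbb P}=\mathbb P\otimes\mathbb P'$, and let $\mathbb G$ be the usual augmentation of the product filtration. Let $y^v$ solve

$$
dy=(Ay+a_xy)dt+b_xy\,dW+b^v\,dB,\qquad y(0)=0,
\tag{2.6}
$$

and define

$$
\mathcal M^v(t)=\mathbb E'[y^v(t)\otimes y^v(t)],
$$

where $\mathbb E'$ integrates over $\Omega'$ only. By (2.1), $y^v$ is continuous and its supremum has all moments. Hence $\mathcal M^v$ is a continuous $\mathbb F$-adapted process of nonnegative trace-class operators. For $v=\bar u$ it plays the role of the Malliavin covariance of the state, with the control and the law frozen.

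### 2.3 Main Results

The first-order adjoint equation of [5] is

$$
dp=-(A^*p+g)\,dt+q\,dW,\qquad p(T)=-h_x(T)-\widetilde{\mathbb E}\big[\tilde h_\mu(T)(\overline X(T))\big],
\tag{2.7}
$$

where

$$
g=a_x^*p+b_x^*q-f_x+\widetilde{\mathbb E}\big[\tilde a_\mu(\overline X)^*\tilde p+\tilde b_\mu(\overline X)^*\tilde q-\tilde f_\mu(\overline X)\big].
$$

Let $p$ be adapted and càdlàg in $L^2(\Omega;H)$ with this terminal value, and let $q\in L^2_{\mathbb F}(\mathcal L_2^0)$. Following [14], $(p,q)$ is a *transposition solution* if

$$
\mathbb E\langle p(T),x(T)\rangle-\mathbb E\langle p(t),x(t)\rangle=\mathbb E\int_t^T\big(\langle p,\alpha\rangle+\langle q,\beta\rangle-\langle g,x\rangle\big)ds
\tag{2.8}
$$

for all $t$ and all mild solutions of $dx=(Ax+\alpha)ds+\beta\,dW$ on $[t,T]$ with adapted square-integrable data.

By Proposition 4.1, this solution exists and is unique. Moreover, there is a unique square-integrable $H$-valued martingale $N$, orthogonal to $W$ and with $N(0)=0$, such that

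$$
p(t)=S(T-t)^*p(T)+\int_t^TS(s-t)^*g\,ds-\int_t^TS(s-t)^*\big(q\,dW+dN\big).
\tag{2.9}
$$

Thus **$(p,q)$ is a mild solution of (2.7) if and only if $N=0$.** We measure the defect by

$$
\Delta^v=\Big[\int_0^\cdot\mathcal M^v(t)^{1/2}dN(t)\Big]_T^{1/2}.
$$

**Theorem 2.1.** *Assume (H). For all $\bar u,v\in\mathcal U$,*

$$
\sup_{\lambda>0}\lambda\,\mathbb P(\Delta^v>\lambda)\le\mathcal C\,\big(\mathcal J(\bar u)-\mathcal J_*\big)^{1/2}.
$$

This estimate does not require an optimal control to exist.

**Theorem 2.2.** *Assume (H), and let $\bar u$ be optimal.*

*(i) If $\alpha\in L^4_{\mathbb F}(H)$ and $\alpha(t)\in V(t)$ for a.e. $(t,\omega)$, then*

$$
\int_0^t\langle x^\alpha(s),dN(s)\rangle=0,\qquad0\le t\le T.
$$

*(ii) If $V(t)=H$ for a.e. $(t,\omega)$, then $N=0$, and the transposition solution is mild.*

The space $V(t)$ involves all control values. Noise that is available restricts the defect even if the optimal control never uses it.

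Now suppose that $b=b(u)$, so that $V(t)=V$ is a fixed subspace. Put

$$
\mathcal K(t)=\{\eta\in H:\ S(r)^*\eta\perp V\text{ for }0\le r\le t\},\qquad\tau_*=\inf\{t>0:\mathcal K(t)=\{0\}\}\in[0,\infty].
$$

Then $\tau_*$ is the minimal time of approximate controllability of $\dot x=Ax+\alpha$ with $V$-valued inputs. We consider drifts satisfying

$$
a_x(t,x,\mu,u)H\subset V\quad\text{for all }(t,x,\mu,u).
\tag{2.10}
$$

This includes every drift of the form $a(t,\mu,u)$.

**Theorem 2.3.** *Let $b:U\to\mathcal L_2^0$ be bounded and continuous.*

*(i) Assume (H) and (2.10), and let $\bar u$ be optimal. Then $N(t)-N(s)\in\mathcal K(s)$ a.s. for $0<s\le t\le T$. In particular, $N$ is constant on $[\tau_*,T]$ if $\tau_*<T$.*

*(ii) Suppose that $U$ has at least two points and $0<t_0<\tau_*\wedge T$. Take $\xi=0$ and $h=0$. There are a basis, coefficients $a(t,u)$ and $f(t,x)$ satisfying (H), and an optimal control whose defect jumps at $t_0$ almost surely.*

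*Consequently, if $U$ has at least two points, then $\tau_*=0$ is necessary and sufficient for the transposition solution to be mild at every optimal control, for all bases and all data $\xi,a,f,h$ satisfying (H) and (2.10).*

## 3 Variational Equations

We first show that a mixture of two controls, on any basis, cannot improve on $\mathcal J_*$.

**Proposition 3.1.** *Assume (H). Let a filtered probability space with filtration $\mathbb A=(\mathcal A_t)$ carry a cylindrical Wiener process $(W_1,W_2)$ on $\tilde H\oplus\tilde H$, an $\mathcal A_0$-measurable variable $\hat\xi$ with the law of $\xi$, and progressively measurable controls $u_1,u_2$. For $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$, let*

$$
dX=\Big(AX+\sum_i\pi_ia(t,X,\mathcal L(X),u_i)\Big)dt+\sum_i\sqrt{\pi_i}\,b(t,X,\mathcal L(X),u_i)\,dW_i,\quad X(0)=\hat\xi .
\tag{3.1}
$$

*Then*

$$
\mathbb E\Big[\int_0^T\sum_i\pi_if(t,X,\mathcal L(X),u_i)\,dt+h(X(T),\mathcal L(X(T)))\Big]\ge\mathcal J_* .
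\tag{3.2}
$$

*Proof.* **Step 1: step controls.** Each $u_i$ is a limit in measure of adapted, finitely valued controls that are constant on dyadic intervals and equal to a fixed $u_*\in U$ on the first interval. Continuity in $u$, dominated convergence and Gronwall's inequality give convergence of the states and costs. We may therefore assume that the $u_i$ have this form.

**Step 2: removing the mixture.** Let $\ell=T2^{-n}$ be smaller than their mesh. Split each block $[k\ell,(k+1)\ell)$ into consecutive intervals $E_{k,1},E_{k,2}$ of lengths $\pi_1\ell,\pi_2\ell$. Put $E_i=\bigcup_kE_{k,i}$, and let $\sigma_i$ map the $k$th block increasingly and affinely onto $E_{k,i}$. Define $W^n$, with continuous coordinates and $W^n(0)=0$, by

$$
W^n(\sigma_i(s))-W^n(\sigma_i(k\ell))=\sqrt{\pi_i}\,\big(W_i(s)-W_i(k\ell)\big),\qquad s\in[k\ell,(k+1)\ell).
$$

It is a cylindrical Wiener process for the filtration $\mathbb A^n$ given on the $k$th block by $\mathcal A_{k\ell}\vee\sigma(W^n(s):s\le t)$. The step control $u^n$ that equals $u_i$ on $E_i$ is $\mathbb A^n$-adapted. Let $X^n$ solve (1.1) with inputs $(\hat\xi,W^n,u^n)$.

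Given $\epsilon>0$, choose bounded $\mathbb A$-adapted dyadic step processes $\beta_i$ with

$$
\mathbb E\int_0^T|b(s,X,\mathcal L(X),u_i)-\beta_i|^2ds\le\epsilon .
$$

For large $n$ they are $\mathbb A^n$-adapted. Replacing $b(s,X^n,\mathcal L(X^n),u_i)$ and $b(s,X,\mathcal L(X),u_i)$ by $\beta_i$ in the two stochastic convolutions produces mean-square errors of at most $\mathcal C\epsilon+\mathcal C\int_0^t\mathbb E|X^n-X|^2ds$. If $t'$ is the last grid point not exceeding $t$, then

$$
\int_0^{t'}S(t-s)\mathbf 1_{E_i}(s)\beta_i(s)\,dW^n(s)=\sqrt{\pi_i}\int_0^{t'}S(t-\sigma_i(s))\beta_i(s)\,dW_i(s).
$$

We have $|\sigma_i(s)-s|\le\ell$. By strong continuity of $S$, replacing $\sigma_i(s)$ by $s$ causes an error tending to zero in $L^2$, uniformly in $t$. The integrals over $[t',t]$ tend to zero as well.

The drift is treated in the same way, with the factor $\pi_i$. Gronwall's inequality gives $\limsup_n\sup_t\mathbb E|X^n(t)-X(t)|^2\le\mathcal C\epsilon$, and $\epsilon$ is arbitrary. Since $\mathbf 1_{E_i}\to\pi_i$ weak* in $L^\infty(0,T)$, the cost of $u^n$ converges to the left side of (3.2).

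**Step 3: returning to the original basis.** Fix $n$ and write $u^n=\sum_jv_j\mathbf 1_{[t_j,t_{j+1})}$, where $v_0=u_*$. The increments of $W^n$ after $t_j$ are independent of $\mathcal A^n_{t_j}$. Hence the conditional law of $v_j$ given $(\hat\xi,W^n,v_0,\dots,v_{j-1})$ depends on $W^n$ only through its restriction to $[0,t_j]$.

Sampling these finite conditional laws successively gives Borel maps $F_j$ with the following property. If $\xi$, a Wiener process $W^\circ$ and uniform variables $\Upsilon_1,\Upsilon_2,\dots$ are independent, and

$$
v_j^\circ=F_j\big(\xi,W^\circ|_{[0,t_j]},\Upsilon_1,\dots,\Upsilon_j\big),
$$

then $(\xi,W^\circ,(v_j^\circ))$ has the law of $(\hat\xi,W^n,(v_j))$.

Let $0<\epsilon<t_1$. On the original basis, a Borel function of one Gaussian coordinate of $W(\epsilon)$ produces the $\Upsilon_j$ together with a Wiener path on $[0,\epsilon]$ independent of them. Continue this path by the increments of $W$ after $\epsilon$, and call the result $W^\circ$. The control $u^\circ=\sum_jv_j^\circ\mathbf 1_{[t_j,t_{j+1})}$ belongs to $\mathcal U$.

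Driven by $W^\circ$, this control has the cost of $u^n$, because Picard iteration determines the joint law of state and control from the law of the inputs. On $[0,\epsilon]$, its states driven by $W^\circ$ and by $W$ are both within $\mathcal C\sqrt\epsilon$ of $S(t)\xi$ in $L^2$. On $[\epsilon,T]$ they are $\mathbb F$-adapted and solve the same equation. Their costs therefore differ by at most $\mathcal C\sqrt\epsilon$. Since $\mathcal J(u^\circ)\ge\mathcal J_*$, letting $\epsilon\to0$ and then $n\to\infty$ proves (3.2). ∎

We return to $\Omega\times\Omega'$. Let $\mathcal S$ be the closure in $L^1(\widehat{\mathbb P})$ of the space of variables

$$
\int_0^T\langle\psi,dW\rangle+\int_0^T\langle\psi',dB\rangle,\qquad\psi,\psi'\in L^2_{\mathbb G}(\tilde H).
\tag{3.3}
$$

Call a probability measure $\mathbb Q$ *compatible* if

$$
\tfrac12\le\frac{d\mathbb Q}{d\widehat{\mathbb P}}\le\tfrac32,\qquad\mathbb Q|_{\mathcal F}=\mathbb P,\qquad\mathbb E^{\mathbb Q}Z=0\quad\text{for all }Z\in\mathcal S.
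\tag{3.4}
$$

Under such a measure the coordinates of $(W,B)$ are martingales with unchanged brackets. By Lévy's theorem, $(W,B)$ is still a $\mathbb G$-Wiener process. Stochastic integrals under the two measures agree, and their $L^r$ norms are equivalent. The process $B$ need not be independent of $\mathcal F$ under $\mathbb Q$.

For $v\in\mathcal U$ and $0<\theta<1$, let $X^\theta$ solve (3.1) under $\mathbb Q$ with

$$
\hat\xi=\xi,\quad(W_1,W_2)=(W,B),\quad(u_1,u_2)=(\bar u,v),\quad(\pi_1,\pi_2)=(1-\theta^2,\theta^2).
$$

Denote its cost in (3.2) by $\mathcal J^\theta$. Put $\delta=X^\theta-\overline X$ and

$$
m_\varphi(t)=\int\varphi_\mu(t)(x')z\;\mathbb Q\big((\overline X(t),\delta(t))\in d(x',z)\big).
$$

The integration is against a deterministic measure, so $m_\varphi$ is $\mathbb F$-adapted.

**Proposition 3.2.** *Assume (H), and let $\mathbb Q$ be compatible. Then*

$$
d\delta=(A\delta+a_x\delta+m_a+\rho_1)dt+(b_x\delta+m_b+\rho_2)dW+(\theta b^v+\rho_3)dB,
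\tag{3.5}
$$

*where $\|\rho_i\|_{L^4_{\mathbb G}}\le\mathcal C\theta^2$, and*

$$
\mathcal J^\theta-\mathcal J(\bar u)=\mathbb E^{\mathbb Q}\Big[\int_0^T(f_x\delta+m_f)dt+h_x(T)\delta(T)+m_h(T)\Big]+O(\theta^2).
\tag{3.6}
$$

*Moreover, there is a continuous $\mathbb F$-adapted process $z^\theta$ with*

$$
\|z^\theta\|_{*,4}\le\mathcal C\theta,\qquad\|\delta-\theta y^v-z^\theta\|_{*,4}\le\mathcal C\theta^2 .
\tag{3.7}
$$

*Proof.* Because $\mathbb Q|_{\mathcal F}=\mathbb P$, the process $\overline X$ solves (1.1) under $\mathbb Q$, with the same laws and the same cost. Subtract its equation from that of $X^\theta$ and use $1-\sqrt{1-\theta^2}\le\theta^2$. Then (2.1) and Gronwall's inequality give $\|\delta\|_{*,8}\le\mathcal C\theta$. In particular $|m_\varphi|\le\mathcal C\theta$.

Now (2.4) and the Lipschitz continuity of $b$ give (3.5) with $|\rho_i|\le\mathcal C(\theta^2+|\delta|^2)$. Applying (2.4) to $f$ and $h$ gives (3.6).

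Let $z^\theta$ be the solution, on the original basis, of

$$
dz=(Az+a_xz+m_a)dt+(b_xz+m_b)dW,\qquad z(0)=0 .
$$

The process $\delta-\theta y^v-z^\theta$ solves the linearized equation with sources $\rho_1,\rho_2,\rho_3$ only. Both bounds in (3.7) follow from (2.1) and Gronwall's inequality. ∎

## 4 The Defect within the Transposition Solution Framework

Well-posedness of this type is known [1, 5, 14]. We give the construction because we need a pathwise form of (2.8) that can be integrated under $\mathbb Q$.

**Lemma 4.1.** *For $\eta\in L^2(\Omega;H)$ and a given $g\in L^2_{\mathbb F}(H)$, put*

$$
p(t)=\mathbb E\Big[S(T-t)^*\eta+\int_t^TS(r-t)^*g(r)dr\,\Big|\,\mathcal F_t\Big].
$$

*There is a square-integrable martingale $Z=\int q\,dW+N$, with $N(0)=0$ and $N$ orthogonal to $W$, such that*

$$
d\langle p,e\rangle=-\big(\langle p,Ae\rangle+\langle g,e\rangle\big)dt+d\langle Z,e\rangle,\qquad e\in D(A),
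\tag{4.1}
$$

*and*

$$
\sup_{t\ge s}\|p(t)\|_2+\|Z(T)-Z(s)\|_2\le2M_S\Big(\|\eta\|_2+\int_s^T\|g(r)\|_2dr\Big).
\tag{4.2}
$$

*Proof.* If $g=0$, put $G(t)=S(T-t)$ and $m(t)=\mathbb E[\eta|\mathcal F_t]$. If $\eta=0$ and $g=\chi\mathbf 1_{(r_0,r_1]}$ with $\chi\in L^2_{\mathcal F_{r_0}}(\Omega;H)$, put

$$
G(t)=\int_t^T\mathbf 1_{(r_0,r_1]}(r)S(r-t)dr,\qquad m(t)=\mathbb E[\chi|\mathcal F_t].
$$

In both cases $p=G^*m$. Integration by parts in $\langle m(t),G(t)e\rangle$ gives (4.1) with $Z=\int G^*dm$. The bound on $\|G\|$ gives (4.2).

Linearity extends both statements to adapted step processes $g$, and density extends them to all $g$. This also shows that $p$ is càdlàg in $L^2$. Orthogonal projection of $Z$ onto the stochastic integrals with respect to $W$ defines $q$ and $N$. ∎

On the product space, $N$ is a $\mathbb G$-martingale under $\widehat{\mathbb P}$, and its brackets with $W$ and $B$ vanish.

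**Lemma 4.2.** *Let $(p,q,N)$ be as in Lemma 4.1. Let $x$ be the mild solution on $[t,T]$ of*

$$
dx=(Ax+\alpha)ds+\beta\,dW+\beta'\,dB,
$$

*with bounded $\mathbb G$-adapted data. Then, for some $\Lambda\in\mathcal S$,*

$$
\langle p(T),x(T)\rangle-\langle p(t),x(t)\rangle=\int_t^T\big(\langle p,\alpha\rangle+\langle q,\beta\rangle-\langle g,x\rangle\big)ds+\int_t^T\langle x,dN\rangle+\Lambda .
\tag{4.3}
$$

*Proof.* Put $J_n=n(n-A)^{-1}$ for large $n$. Then $J_nx$ is an $H$-valued semimartingale, and by (4.1) so is a version of $J_n^*p$. Apply Itô's formula to $\langle J_n^*p,J_nx\rangle$. The terms containing $A$ cancel, and $N$ contributes no bracket. Since $J_n\to I$ strongly and boundedly, we obtain (4.3) with

$$
\Lambda=\int_t^T\langle q^*x+\beta^*p,dW\rangle+\int_t^T\langle\beta'^*p,dB\rangle .
$$

The square root of its bracket is integrable, because $\|x\|_{*,2}<\infty$ and $p,q$ are square integrable. By Davis' inequality, stopped versions of the form (3.3) converge to $\Lambda$ in $L^1$. ∎

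**Proposition 4.1.** *Under (H), equation (2.7) has a unique transposition solution, and there is a unique martingale $N$ as in (2.9). The triple satisfies (4.3) and*

$$
\sup_t\|p(t)\|_2+\|q\|_{L^2_{\mathbb F}}+\|N(T)\|_2\le\mathcal C .
\tag{4.4}
$$

*Proof.* First let $g$ be given. Taking expectations in (4.3) and using density shows that the pair in Lemma 4.1 satisfies (2.8). It is the only such pair: tests with $\alpha=\beta=0$ determine $p$, and tests with arbitrary $\beta$ then determine $q$.

In (2.7), $g(t)$ is an affine, uniformly Lipschitz function of $(p(t),q(t))$ in $L^2(\Omega)$. By (4.2), the associated map is a contraction on intervals whose length depends only on $M_S$ and the bounds in (H). Solving backwards on these intervals gives existence, uniqueness and (4.4).

Formula (4.3) with $x(s)=S(s-t)e$, together with the expression for $\Lambda$, gives (2.9). If $D$ is the difference of two possible defects, conditioning in (2.9) gives $\int_t^{t'}S(s-t)^*dD(s)=0$ for all $t<t'$. Summing over partitions whose mesh tends to zero yields $D=0$. ∎

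## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 2.1

Write $y=y^v$ and put

$$
I(t)=\int_0^t\langle y,dN\rangle,\qquad d=\operatorname{dist}_{L^1(\widehat{\mathbb P})}(I(T),\mathcal S),\qquad\Gamma=\mathcal J(\bar u)-\mathcal J_* .
$$

By (2.2), $I$ is a $\widehat{\mathbb P}$-martingale.

**Step 1: the change of measure.** By the Hahn–Banach theorem, there is a random variable $\kappa$ with

$$
|\kappa|\le1,\qquad\widehat{\mathbb E}[\kappa Z]=0\quad(Z\in\mathcal S),\qquad\widehat{\mathbb E}[\kappa I(T)]=d .
$$

The reflection $\iota(\omega,\omega')=(\omega,-\omega')$ preserves $\widehat{\mathbb P}$, $\mathbb G$ and $\mathcal S$. Uniqueness in (2.6) gives $y\circ\iota=-y$, and hence $I\circ\iota=-I$. We may therefore replace $\kappa$ by $(\kappa-\kappa\circ\iota)/2$ and keep these three properties. Then $\mathbb E'\kappa=0$ as well. Consequently

$$
\mathbb Q=(1+\kappa/2)\,\widehat{\mathbb P}
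$$

is compatible, and $\mathbb E^{\mathbb Q}I(T)=d/2$.

**Step 2: the first-order gain.** The processes $\overline X,\bar u,p,q$ have the same joint law under $\mathbb Q$ as under $\mathbb P$. Fubini's theorem applied to the mean-field terms of (2.7) thus gives

$$
\begin{aligned}
\mathbb E^{\mathbb Q}\langle p(T),\delta(T)\rangle&=-\mathbb E^{\mathbb Q}\big[h_x(T)\delta(T)+m_h(T)\big],\\
\mathbb E^{\mathbb Q}\langle g,\delta\rangle&=\mathbb E^{\mathbb Q}\big[\langle p,a_x\delta+m_a\rangle+\langle q,b_x\delta+m_b\rangle-f_x\delta-m_f\big].
\end{aligned}
$$

Lemma 4.2 applies to $\delta$, since $a$ and $b$ are bounded. Integrate (4.3) under $\mathbb Q$, where $\Lambda$ has mean zero. Using (3.5), (3.6), (4.4) and the two identities above, we obtain

$$
\mathcal J^\theta-\mathcal J(\bar u)=-\mathbb E^{\mathbb Q}\int_0^T\langle\delta,dN\rangle+O(\theta^2).
\tag{5.1}
$$

Insert the decomposition (3.7). The variable $\int_0^T\langle z^\theta,dN\rangle$ is $\mathcal F$-measurable, so its $\mathbb Q$-mean equals its $\mathbb P$-mean, which is zero. The remainder contributes $O(\theta^2)$, by (2.2) and the bound on the density. Hence Proposition 3.1 gives

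$$
-\Gamma\le\mathcal J^\theta-\mathcal J(\bar u)\le-\tfrac12\theta d+\mathcal C\theta^2,\qquad0<\theta<1 .
$$

We have $\Gamma<\Gamma_0:=1+2T\sup|f|+2\sup|h|$. Take $\theta=\sqrt{\Gamma/\Gamma_0}$ if $\Gamma>0$, and let $\theta\to0$ otherwise. In both cases

$$
d\le\mathcal C\sqrt\Gamma .
\tag{5.2}
$$

**Step 3: the bracket of $I$.** If $Z$ is a stochastic integral process as in (3.3), then $[I-Z]=[I]+[Z]\ge[I]$. Applying (2.3) to $I-Z$ and taking the infimum over $Z$ gives

$$
\lambda\,\widehat{\mathbb P}\big([I]_T^{1/2}>\lambda\big)\le3d .
\tag{5.3}
$$

**Step 4: integrating out $B$.** On the product space with two copies of $\Omega'$, linearity and uniqueness in (2.6) give

$$
y\Big(\omega,\frac{\omega'+\omega''}{\sqrt2}\Big)=\frac{y(\omega,\omega')+y(\omega,\omega'')}{\sqrt2}\quad\text{a.s.}
$$

By iteration and the central limit theorem, for a.e. $\omega$ and all $t$ the variable $y(t,\omega,\cdot)$ is centered Gaussian. Therefore

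$$
\mathbb E'\langle Ry,y\rangle=\operatorname{tr}(R\mathcal M^v),\qquad\mathbb E'\langle Ry,y\rangle^2\le3\big(\operatorname{tr}(R\mathcal M^v)\big)^2 .
$$

By (2.2), $[I]_T=\int_0^T\langle Ry,y\rangle d[N]$, where $R$ and $[N]$ depend only on $\omega$. Fubini's theorem and Minkowski's inequality give

$$
\mathbb E'[I]_T=(\Delta^v)^2,\qquad\mathbb E'[I]_T^2\le3(\Delta^v)^4 .
$$

By the Paley–Zygmund inequality, $\mathbb P'\big([I]_T>\lambda^2/2\big)\ge1/12$ on $\{\Delta^v>\lambda\}$. Together with (5.3), this gives $\lambda\mathbb P(\Delta^v>\lambda)\le36\sqrt2\,d$. Now use (5.2). ∎

### 5.2 Proof of Theorem 2.2

**(i)** Since $\Gamma=0$, estimates (5.2) and (5.3) give, for every $v\in\mathcal U$,

$$
\int_0^T|R^{1/2}y^v|^2d[N]=0\qquad\widehat{\mathbb P}\text{-a.s.}
\tag{5.4}
$$

Let $\psi$ be bounded, $\tilde H$-valued and $\mathbb F$-progressively measurable. Consider the shift

$$
\Theta(\omega,\omega')=\Big(\omega,\ \omega'+\int_0^\cdot\psi(s,\omega)ds\Big).
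$$

By the Cameron–Martin theorem for fixed $\omega$, the map $\Theta$ has law $\widehat{\mathbb P}$ under the equivalent measure with density $\exp\big(-\int_0^T\langle\psi,dB\rangle-\frac12\int_0^T|\psi|^2dt\big)$. Hence (5.4) also holds for $y^v\circ\Theta$. This process solves (2.6) with $dB+\psi\,dt$ in place of $dB$, so it equals $y^v+x^{b^v\psi}$. Subtraction shows that $\int\langle x^{b^v\psi},dN\rangle$ has zero bracket and therefore vanishes.

By (2.1) and (2.2), the linear map $\alpha\mapsto\int_0^\cdot\langle x^\alpha,dN\rangle$ is continuous on $L^4_{\mathbb F}(H)$ for the norm $\|\cdot\|_{*,1}$. It vanishes on the closed span of the processes $b^v\psi$.

Suppose that $\chi\in L^{4/3}_{\mathbb F}(H)$ annihilates this span. Taking constant controls from a countable dense subset of $U$, and using continuity in $u$, gives $\chi(t)\perp V(t)$ a.e. By the Hahn–Banach theorem, the closed span contains every $\alpha$ allowed in (i).

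**(ii)** Fix $\eta\in H$, and let $x_n$ solve

$$
dx_n=\big(Ax_n+a_xx_n+n(\eta-x_n)\big)dt+b_xx_n\,dW,\qquad x_n(0)=0 .
$$

Part (i), with $\alpha=n(\eta-x_n)$, gives $\int_0^T\langle x_n,dN\rangle=0$. In terms of the semigroup $S_n(t)=e^{-nt}S(t)$,

$$
x_n(t)=\int_0^tnS_n(r)\eta\,dr+\int_0^tS_n(t-s)\big(a_xx_n\,ds+b_xx_n\,dW\big).
$$

The first term is deterministic, is bounded by $M_S|\eta|$, and tends to $\eta$ for each $t>0$. By (2.1) applied to $S_n$, the $\|\cdot\|_{*,4}$ norm of the second term is at most $\epsilon_n\|x_n\|_{*,4}$, where $\epsilon_n\to0$. Thus $\|x_n\|_{*,4}$ is bounded, and the second term tends to zero. Passing to the limit with dominated convergence and (2.2) gives $\langle N(T),\eta\rangle=0$. Hence $N=0$. ∎

### 5.3 Proof of Theorem 2.3

**(i)** Fix $s>0$. Let $\alpha_0$ be deterministic, bounded, $V$-valued and supported in $[0,s]$, and put $x(t)=\int_0^tS(t-r)\alpha_0(r)dr$. Since $b_x=0$, we have $x=x^\alpha$ with $\alpha=\alpha_0-a_xx$. This process is $V$-valued by (2.10).

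For $r\ge s$ we have $x(r)=S(r-s)x(s)$, and the vectors $x(s)$ are dense in $\mathcal K(s)^\perp$. Theorem 2.2(i) therefore gives

$$
\int_s^t\langle S(r-s)e,dN(r)\rangle=0,\qquad e\in\mathcal K(s)^\perp .
$$

The spaces $\mathcal K(s)^\perp$ increase with $s$. For a fixed $e\in\mathcal K(s)^\perp$ we may thus apply this identity on every interval of a partition of $[s,t]$. Summing and letting the mesh tend to zero gives $\langle N(t)-N(s),e\rangle=0$.

For $s>\tau_*$ it follows that $N(t)=N(s)$. Right continuity extends this to $s=\tau_*$.

**(ii)** Choose $t_1\in(t_0,\tau_*\wedge T)$ and a unit vector $\eta\in\mathcal K(t_1)$. After decreasing $t_1$, we may assume that $t_1-t_0\le1$ and

$$
\tfrac12\le\langle S(r)\eta,\eta\rangle\le2,\qquad0\le r\le t_1-t_0 .
$$

Choose distinct $u_{1},u_{-1}\in U$ and a continuous map $k:U\to[-1,1]$ with $k(u_{\pm1})=\pm1$. Put

$$
a(t,u)=\mathbf 1_{[t_0,t_1]}(t)\,k(u)\eta,\qquad f(t,x)=\mathbf 1_{[t_0,t_1]}(t)\cos\langle x,\eta\rangle .
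$$

Let $\zeta$ be a symmetric random sign independent of $W$. Let $\mathbb F$ be the augmented filtration generated by $W$ and $\zeta\mathbf 1_{[t_0,T]}$.

Since $\eta\in\mathcal K(t_1)$, the noise does not contribute to $\langle X(t),\eta\rangle$ for $t\le t_1$. For every control and every $t\in[t_0,t_1]$,

$$
|\langle X(t),\eta\rangle|=\Big|\int_{t_0}^tk(u(s))\langle S(t-s)\eta,\eta\rangle ds\Big|\le c(t):=\int_0^{t-t_0}\langle S(r)\eta,\eta\rangle dr<\pi .
$$

The cosine is even and decreases on $[0,\pi]$. Hence the control equal to $u_1$ before $t_0$ and to $u_\zeta$ from $t_0$ on is optimal.

For this control, $g(t)=\zeta\sin c(t)\,\eta$ on $[t_0,t_1]$, and $g=0$ elsewhere. Lemma 4.1 gives $q=0$ and

$$
N(t)=\zeta\,\mathbf 1_{[t_0,T]}(t)\int_{t_0}^{t_1}\sin c(s)\,S(s-t_0)^*\eta\,ds .
$$

The integral has a positive inner product with $\eta$, so the jump is nonzero. ∎

## 6 Examples

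**Example 6.1 (Parabolic equations).** As in the example of [5], let $A$ be the Dirichlet Laplacian on $H=L^2(G)$, and let $U\subset H$ be closed and bounded. Take a scalar Wiener process and $b(u)=u$. If $U$ spans a dense subspace, Theorem 2.2 gives $N=0$ at every optimum, for all $a,f,h$ satisfying (H).

Next let $G=(0,1)$, let $b=\sigma\in H$ be constant, and consider drifts $a(t,\mu,u)$. If $e_n$ are the eigenfunctions of $A$, then

$$
\langle S(r)^*\eta,\sigma\rangle=\sum_ne^{-n^2\pi^2r}\langle\eta,e_n\rangle\langle\sigma,e_n\rangle .
$$

By analyticity and uniqueness of Dirichlet series, $\tau_*=0$ if every $\langle\sigma,e_n\rangle$ is nonzero, and $\tau_*=\infty$ otherwise. In the first case a single uncontrolled Brownian motion eliminates the defect.

**Example 6.2 (A vibrating string).** Let $S$ be the wave group on the energy space $H_0^1(0,1)\times L^2(0,1)$. Let the noise be additive with $V=\{0\}\times L^2(l_1,l_2)$, where $0\le l_1<l_2\le1$.

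The velocity component of $S(r)^*\eta$ is $F(x-r)-F(-x-r)$, where $F$ is $2$-periodic and is constant exactly when $\eta=0$. Thus $\eta\in\mathcal K(t)$ if and only if $F$ equals one constant a.e. on

$$
(l_1-t,\,l_2)\cup(-l_2-t,\,-l_1).
$$

These intervals cover $\mathbb R/2\mathbb Z$ up to a null set exactly when $t\ge2l_1$ and $t\ge2(1-l_2)$. Therefore

$$
\tau_*=2\max(l_1,1-l_2).
$$

Under (2.10), the defect of an optimal control is constant from this time on, while suitable data make it jump at any prescribed time in $(0,\tau_*\wedge T)$. If the noise acts on the whole string, then $N=0$ at every optimum, for every nonlinear force $a=(0,a_2)$ satisfying (H).

In the last two examples $H=\tilde H=\mathbb R$, $A=0$ and $\xi=0$. The filtration is generated by $W$ and an independent symmetric sign $\zeta$ revealed at time $1$. We write $P$ for the second-order adjoint of [5] and $\mathbb H=pa+qb-f$ for the Hamiltonian.

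**Example 6.3 (An extremal that Theorem 2.2 excludes).** Let $T=1+\pi/2$, $U=\{-1,0,1\}$ and $K>0$. Put

$$
a=u\mathbf 1_{[1,T]}(t),\qquad b=1-|u|,\qquad f=K(1-|u|),\qquad h=\cos x .
$$

Take $\bar u=1$ before time $1$ and $\bar u=\zeta$ from time $1$ on. Then $\overline X(T)=\zeta\pi/2$, and

$$
p=N=\zeta\mathbf 1_{[1,T]},\qquad q=P=0 .
$$

The control maximizes $\mathbb H$, so it satisfies the maximum principle of [5, 16]. It does so with a margin of at least $K$ against the noisy action $u=0$. However, $V=\mathbb R$ and $N\ne0$. By Theorem 2.2 the control is not optimal, however large $K$ is.

**Example 6.4 (The exponent and the second-order adjoint).** Let $T=2$, $a=h=0$, $b=1$ and $U=\mathbb R\times[1,3]$. For $u=(r,k)$ put

$$
f(x,u)=k\,(1-\cos(x-r)).
$$

Then $X=W$, $\mathcal J_*=0$ and $\mathcal M^v(t)=t$.

For $r=W+\epsilon\zeta\mathbf 1_{[1,2]}$ and $k=1$, the defect is $N=\zeta\sin\epsilon\,\mathbf 1_{[1,2]}$. Hence

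$$
\Delta^v=|\sin\epsilon|,\qquad\mathcal J(\bar u)-\mathcal J_*=1-\cos\epsilon .
$$

Letting $\epsilon\to0$ shows that the exponent $1/2$ in Theorem 2.1 cannot be increased.

The control $r=W$, $k=2+\zeta\mathbf 1_{[1,2]}$ is optimal and has $p=q=N=0$. Its second-order adjoint is

$$
P(t)=-\mathbb E\Big[\int_t^2k(s)ds\,\Big|\,\mathcal F_t\Big],
$$

which jumps by $-\zeta$ at time $1$. The second-order equation can therefore retain an orthogonal martingale at an optimum, even for nondegenerate scalar noise.
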